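\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\intl}{\int_{t_l}^{t_{l+1}}}

\begin{document}

\begin{frontmatter}
\title{Direct coupling: a short proof of the DynGMA error estimate\\
for stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Likelihood-based learning of stochastic differential equations (SDEs) needs a computable substitute for the transition density. The DynGMA method of Zhu and Li builds one from Gaussians whose means and covariances follow a midpoint-type recursion. Its mean-square error estimate was derived by combining random perturbation theory with a convergence analysis of the mean and covariance equations.
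In this paper, we prove the estimate by comparing the SDE with the recursion directly. One integration by parts produces the coefficients of the scheme, and a normalization of the noise on each step produces its covariance exactly. The proof uses only basic It\^o calculus and Gr\"onwall's inequality, and it also yields the two companion estimates for one-step schemes without assuming ellipticity. Three examples clarify the hypotheses and the order of the covariance recursion.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The transition density of a nonlinear SDE is rarely explicit, so fitting an SDE to discrete observations usually begins with an approximation of it. When the noise is weak, a Gaussian is a natural choice. Zhu and Li \cite{zhu} compute such a Gaussian over a time $h$ by $L$ steps of an explicit recursion, and use it as the building block of their dynamical Gaussian mixture approximation (DynGMA). Their main theoretical result \cite[Theorem~3.2]{zhu} provides a random variable $X_h$ with the computed law such that
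\begin{equation}\label{eq:original}
\E|x(h)-X_h|^2\le Ch^2\left(\eps^4+\eps^2h^3/L^4+h^4/L^4\right),
\end{equation}
where $x$ is the solution of the SDE and $\eps$ is the size of its diffusion coefficient.

The argument in \cite{zhu}, which is the only one for \eqref{eq:original} that we know of, goes through an intermediate Gaussian. A theorem of Blagoveshchenskii \cite{blago} replaces the SDE by its linearization along the exact deterministic flow. Differential equations are derived for the mean and covariance of that linearization. The recursion is then compared with a Runge--Kutta method for these equations, a global convergence theorem is applied, and the covariance error is converted into an error of matrix square roots.

Several related analyses contain ideas that we use. Blake et al.\ \cite{blake} bound the linearization error in continuous time by Taylor's theorem and the Burkholder--Davis--Gundy and Gr\"onwall inequalities, and our remainder estimates follow this classical pattern. Sanz-Alonso and Stuart \cite{sanz} linearize along a numerical trajectory and realize a covariance recursion by a linear Gaussian recursion. They work with additive noise, Euler steps and the Kullback--Leibler divergence. Counting powers of the step size and the noise intensity together is the approach of Milstein and Tretyakov \cite{milstein}. The use of nondegeneracy to find a better coupling than the one given by Brownian increments appears in the work of Davie \cite{davie}.

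\begin{table}[ht]
\centering
\caption{Ingredients of the two arguments for \eqref{eq:original}.}\label{tab:com}
\begin{tabular}{lll}
\toprule
Task & Zhu and Li \cite{zhu} & This paper\\
\midrule
Linearization & Perturbation theorem \cite{blago} & Identity \eqref{eq:identity}\\
Error of the mean & Runge--Kutta convergence theorem & The same identity\\
Error of the covariance & Matrix ODE and an auxiliary scheme & None: it is matched exactly\\
Coupling of Gaussians & Difference of two matrix square roots & Midpoint rule and $|\sqrt q-1|\le|q-1|$\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we remove the intermediate Gaussian. The exact flow, the linearized SDE and the covariance equation do not occur in our proof. A single error recursion handles linearization and discretization together, as summarized in Table~\ref{tab:com}. We obtain \eqref{eq:original} without its middle term, which is in any case dominated by the other two. The direct route also avoids an incorrect intermediate claim in \cite{zhu}, namely that the covariance recursion has order two. The accompanying assertion in \cite{zhu} that the computed covariance is positive definite fails for certain exceptional step sizes, and we prove it under a condition that excludes them.

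Section~\ref{sec:setting} fixes the setting and recalls the scheme. Section~\ref{sec:analysis} describes the coupling and states the estimates. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:summary} concludes.

\section{The SDE and its Gaussian approximation}\label{sec:setting}

We consider
\begin{equation}\label{eq:sde}
\dd x(t)=f(x(t))\dd t+\sigma(x(t))\dd\omega(t),\qquad x(0)=z\in\R^D,
\end{equation}
with $f:\R^D\to\R^D$, $\sigma:\R^D\to\R^{D\times D}$ and a standard Brownian motion $\omega$ in $\R^D$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. The hypotheses are as follows.
\begin{itemize}
\item[(A1)] The number $\eps=\sup_x|\sigma(x)|$ is finite and positive. The functions $f$ and $\sigma/\eps$ are differentiable, and they and their first derivatives are Lipschitz with constant $\Lambda$.
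\item[(A2)] There is $C'>0$ with $\sigma(x)\sigma(x)^\top\succeq C'\I$ for all $x$. We put $\kappa=C'/\eps^2$.
\end{itemize}
Condition (A1) follows from the boundedness of partial derivatives up to order two assumed in \cite{zhu}, and (A2) is the ellipticity condition assumed there. The ratio $\kappa$ does not change when $\sigma$ is multiplied by a constant.

Fix any $T>0$. For $0<h\le T$ and an integer $L\ge1$, let $\tau=h/L$ and $t_l=l\tau$. Starting from $\mu_0=z$ and $\Sigma_0=0$, the scheme of \cite{zhu} is
\begin{equation}\label{eq:scheme}
\mu_{l+1/2}=\mu_l+\tfrac\tau2f(\mu_l),\qquad
\mu_{l+1}=\mu_l+\tau f(\mu_{l+1/2}),\qquad
\Sigma_{l+1}=A_l\Sigma_lA_l^\top+\tau G_lG_l^\top
\end{equation}
for $0\le l<L$, where $J_l$ is the Jacobian of $f$ at $\mu_{l+1/2}$ and
\[
A_l=\I+\tau J_l,\qquad B_l=\I+\tfrac\tau2J_l,\qquad G_l=B_l\,\sigma(\mu_{l+1/2}).
\]

Below, $C$ is a constant that may change between occurrences and depends only on $D$, $T$, $\Lambda$ and an upper bound for $|f(z)|$. A constant $C_\kappa$ may also depend on $\kappa$. Neither depends on $h$, $L$ or $\eps$, and $\eps$ need not be small.

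Besides It\^o's product rule and isometry, we use two textbook facts \cite{karatzas}. The solution of an SDE with Lipschitz coefficients and a deterministic initial value has bounded fourth moments on bounded time intervals. For a progressively measurable matrix process with $|H|\le\eps$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:bdg}
\Big\|\int_0^tH\dd\omega\Big\|_{L^4}\le C\eps\sqrt t .
\end{equation}

\section{Error analysis}\label{sec:analysis}

We first couple the SDE to a family of Gaussian recursions, and then select a member whose covariance is $\Sigma_L$. All proofs are collected in \ref{app:proofs}.

\subsection{Coupling along the numerical trajectory}

For $t_l\le t<t_{l+1}$, define the deterministic functions
\begin{equation}\label{eq:pwg}
p(t)=\mu_l+(t-t_l)f(\mu_l),\qquad
w(t)=\I+(t_{l+1}-t)J_l,\qquad
g(t)=w(t)\,\sigma(p(t)).
\end{equation}
They contain all the coefficients of \eqref{eq:scheme}. The weight $w$ runs from $A_l$ to $\I$ over the step, and at the midpoint $p$, $w$ and $g$ equal $\mu_{l+1/2}$, $B_l$ and $G_l$. Integration by parts against $w$ gives the following estimate.

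\begin{lemma}\label{lem:coupling}
Assume (A1). For a deterministic square-integrable function $\gamma:[0,h)\to\R^{D\times D}$, let
\begin{equation}\label{eq:Z}
Z_0=0,\qquad Z_{l+1}=A_lZ_l+\intl\gamma\dd\omega .
\end{equation}
Then
\[
\E|x(h)-\mu_L-Z_L|^2\le Ch^2(\eps+\tau)^4+C\int_0^h|g-\gamma|^2\dd t .
\]
\end{lemma}

\subsection{Matching the covariance via normalization}

The integrals in \eqref{eq:Z} are independent centered Gaussians. Consequently $\mu_L+Z_L\sim\N(\mu_L,\Sigma_L)$ as soon as
\begin{equation}\label{eq:match}
\intl\gamma\gamma^\top\dd t=\tau G_lG_l^\top,\qquad 0\le l<L .
\end{equation}
The right-hand side is the midpoint rule for $\intl gg^\top\dd t$. Thus $g$ itself satisfies \eqref{eq:match} up to a relative error of order $\tau^2$, and correcting it by that amount yields the main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). For every $0<h\le T$ and $L\ge1$ there is a random variable $X_h\sim\N(\mu_L,\Sigma_L)$, defined on the same probability space as $x$, such that
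\begin{equation}\label{eq:main}
\E|x(h)-X_h|^2\le C_\kappa h^2\left(\eps^4+h^4/L^4\right).
\end{equation}
In particular, \eqref{eq:original} holds. The matrix $\Sigma_L$ is positive definite provided that at least one $B_l$ is invertible, which is the case whenever $\Lambda h/L<2$.
\end{theorem}

\begin{remark}
One may instead let the constant depend on $C'$ in place of $\kappa$. That version is immediate from Lemma~\ref{lem:coupling}. Taking $\gamma=G_l$ on each step satisfies \eqref{eq:match}, and $\int_0^h|g-\gamma|^2\dd t\le C\eps^2\tau^2h\le Ch^2\eps^4/C'$ because $C'\le\eps^2$. The form \eqref{eq:main} is the one that remains uniform when the noise is scaled to zero.
\end{remark}

Constant choices of $\gamma$ give the estimates for the Cholesky-free scheme and the Euler--Maruyama scheme \cite[Theorems~3.3 and~3.4]{zhu}, with no need for (A2).

\begin{corollary}\label{cor:onestep}
Assume (A1), and let $L=1$ and $0<h\le T$. Then
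\begin{align*}
\E|x(h)-\mu_1-\sigma(\mu_{1/2})\,\omega(h)|^2&\le Ch^2(\eps^4+\eps^2h+h^4),\\
\E|x(h)-z-hf(z)-\sigma(z)\,\omega(h)|^2&\le Ch^2(\eps^4+\eps^2h+h^2).
\end{align*}
\end{corollary}

\section{Examples}\label{sec:examples}

The statement in \cite{zhu} leaves the dependence of its constant unspecified and asserts positive definiteness without a condition on the step. The examples below show that the three qualifications in Theorem~\ref{thm:main}, concerning $T$, $B_l$ and $\kappa$, cannot be dropped. They are not used in the proofs.

\subsection{The order of the covariance recursion and the time horizon}

Let $D=1$, $f(x)=\sin x$, $\sigma=\eps$ and $z=0$. Then $\mu_l=0$ and $J_l=1$, and summing a geometric series gives
\[
\Sigma_L=\frac{\eps^2}{2}\Big(1+\frac\tau2\Big)\big((1+\tau)^{2L}-1\big).
\]
The linearized SDE has variance $S(h)=\eps^2(e^{2h}-1)/2$. For $h=1$ we find
\[
S(1)-\Sigma_L=\frac{e^2+1}{4L}\,\eps^2+O(\eps^2/L^2).
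\]
The covariance error is therefore of first order in $1/L$, whereas the proof in \cite[Appendix~D]{zhu} uses the bound $O(\eps^2h^3/L^2)$. By Theorem~\ref{thm:main}, the conclusion \eqref{eq:original} is nevertheless correct.

Now take $h=L$ in the same example. Then $\Sigma_L=\frac34\eps^2(4^h-1)$, while $\E|x(h)|^2\le2h^2+2\eps^2h$. The error of every coupling grows exponentially in $h$, so no single constant in \eqref{eq:original} works for all $h>0$.

\subsection{A singular covariance}

Let $D=1$, $f(x)=-2\sin x$, $\sigma=1$, $z=0$ and $h=L=1$. Both (A1) and (A2) hold, but $B_0=0$ and hence $\Sigma_1=0$. In general, when $L=1$, invertibility of $B_0$ is necessary as well as sufficient for positive definiteness.

\subsection{Dependence on the ellipticity ratio}

Let $D=2$, $L=1$, $f=(1,0)^\top$, $z=(-h/2,0)^\top$ and
\[
\sigma(x)=h\begin{pmatrix}\sin x_1&-h^2\\ h^2&\sin x_1\end{pmatrix},\qquad h\to0 .
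\]
Here $\eps^2=2h^2(1+h^4)$, (A1) holds uniformly in $h$, and (A2) holds with $C'=h^6$. Since $\mu_{1/2}=0$, we have $\Sigma_1=h^7\I$, so $\E|X_h-\mu_1|^2=2h^7$. On the other hand, $\sin x_1(t)=t-h/2+O(h^{3/2})$ in $L^2$, uniformly for $t\le h$. It\^o's isometry gives
\[
\E|x(h)-\mu_1|^2=2h^2\int_0^h\big(\E\sin^2x_1(t)+h^4\big)\dd t\sim h^5/6 .
\]
Every coupling thus has mean-square error asymptotic to $h^5/6$. With a constant independent of ellipticity, the right-hand side of \eqref{eq:original} would be $O(h^6)$.

\section{Summary}\label{sec:summary}

We have derived the DynGMA error estimate from one identity on each time step. The identity explains the factors $\I+\tau J_l$ and $\I+\frac\tau2J_l$ in the scheme as the initial and midpoint values of a single affine weight. In the error bound, ellipticity is needed only to normalize the noise so that it has the prescribed covariance. As in \cite{zhu}, the estimate concerns one Gaussian component. The cubature error of the mixture and the error of the learned coefficients are separate questions that we have not addressed.

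\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Put $\delta=\eps+\tau$.

\emph{A first-order bound.}
The Lipschitz property of $f$ gives $|f(\mu_{l+1})|\le(1+\Lambda\tau+\Lambda^2\tau^2/2)|f(\mu_l)|$, so $|f(\mu_l)|\le e^{\Lambda T}|f(z)|\le C$. Hence, on the $l$-th step, $p$ stays within $C\tau$ of both $\mu_l$ and $\mu_{l+1/2}$, and
\[
p(t)=z+\sum_{j<l}\tau f(\mu_{j+1/2})+(t-t_l)f(\mu_l)
\]
differs from $z+\int_0^tf(p(u))\dd u$ by at most $C\tau h$. Subtracting from the integral form of \eqref{eq:sde} and using \eqref{eq:bdg}, we get
\[
\|x(t)-p(t)\|_{L^4}\le\Lambda\int_0^t\|x(u)-p(u)\|_{L^4}\dd u+C\tau h+C\eps\sqrt h .
\]
By Gr\"onwall's inequality,
\begin{equation}\label{eq:first}
\|x(t)-p(t)\|_{L^4}\le C\delta\sqrt h,\qquad 0\le t<h .
\end{equation}

\emph{Integration by parts.}
Let $y_l=x(t_l)-\mu_l$. On the $l$-th step, the product rule gives
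\[
\dd\big[w(x-p)\big]=\big[w\big(f(x)-f(\mu_l)\big)-J_l(x-p)\big]\dd t+w\,\sigma(x)\dd\omega .
\]
The process $w(x-p)$ equals $A_ly_l$ at $t_l$, and it tends to $y_{l+1}+\tau\big(f(\mu_{l+1/2})-f(\mu_l)\big)$ as $t\uparrow t_{l+1}$. The average of $p$ over the step is $\mu_{l+1/2}$. Integrating therefore yields the exact identity
\begin{equation}\label{eq:identity}
y_{l+1}=A_ly_l+\intl w\,\sigma(x)\dd\omega+\intl r\dd t,
\end{equation}
where
\[
r=\big[f(x)-f(\mu_{l+1/2})-J_l(x-\mu_{l+1/2})\big]+(w-\I)\big(f(x)-f(\mu_l)\big).
\]
Taylor's theorem gives $|r|\le C|x-\mu_{l+1/2}|^2+C\tau|x-\mu_l|$. By \eqref{eq:first}, both $x-\mu_{l+1/2}$ and $x-\mu_l$ have $L^4$ norm at most $C\delta$ on this step. Thus $\|r(t)\|_{L^2}\le C\delta^2$.

\emph{Summation.}
On the $l$-th step let $P(t)=A_{L-1}\cdots A_{l+1}$, the empty product being $\I$. This matrix is deterministic, and $\|P\|\le(1+\Lambda\tau)^L\le e^{\Lambda T}$. Subtracting \eqref{eq:Z} from \eqref{eq:identity} and iterating from $y_0=Z_0=0$, we obtain
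\[
y_L-Z_L=\int_0^hPr\dd t+\int_0^hPw\big(\sigma(x)-\sigma(p)\big)\dd\omega+\int_0^hP(g-\gamma)\dd\omega .
\]
The first term has second moment at most $Ch^2\delta^4$. Since $\sigma$ is $\Lambda\eps$-Lipschitz, It\^o's isometry and \eqref{eq:first} bound that of the second by $C\eps^2h^2\delta^2\le Ch^2\delta^4$. The isometry bounds that of the third by $C\int_0^h|g-\gamma|^2\dd t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to construct, on each step, a function $\gamma$ satisfying \eqref{eq:match} and
\begin{equation}\label{eq:cost}
\intl|g-\gamma|^2\dd t\le C_\kappa\eps^2\tau^5 .
\end{equation}
Indeed, $X_h=\mu_L+Z_L$ then has the required law. Since $L\eps^2\tau^5=h\eps^2\tau^4\le Th^2\eps^2\tau^2$, Lemma~\ref{lem:coupling} bounds its error by $C_\kappa h^2(\eps+\tau)^4$, which gives \eqref{eq:main}.

Fix a step. On it, $p$ and $w$ are affine with $|p'|,|w|,|w'|\le C$. By (A1), $g$ and $g'$ are bounded by $C\eps$, and $g'$ is $C\eps$-Lipschitz. If $\Lambda\tau>1$, take $\gamma=G_l$. Then \eqref{eq:match} holds and $|g-\gamma|\le C\eps\tau\le C\Lambda\eps\tau^2$, so \eqref{eq:cost} holds too.

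If $\Lambda\tau\le1$, then $\|B_l^{-1}\|\le2$, and (A2) gives $\|G_l^{-1}\|\le2/(\eps\sqrt\kappa)$. Set
\[
k=G_l^{-1}g,\qquad Q=\frac1\tau\intl kk^\top\dd t .
\]
The function $kk^\top$ is continuous, positive semidefinite and equal to $\I$ at the midpoint, so $Q$ is positive definite. The derivative of $kk^\top$ is $C_\kappa$-Lipschitz, and its linear Taylor term about the midpoint integrates to zero, so $|Q-\I|\le C_\kappa\tau^2$. Using the symmetric square root, define
\[
\gamma=G_lQ^{-1/2}k .
\]
This satisfies \eqref{eq:match} by the definition of $Q$. Moreover $g-\gamma=G_l(\I-Q^{-1/2})k$, and hence
\[
\intl|g-\gamma|^2\dd t=\tau\,\big|G_l(Q^{1/2}-\I)\big|^2\le\tau\,\|G_l\|^2\,|Q-\I|^2\le C_\kappa\eps^2\tau^5 .
\]
Here we applied $|\sqrt q-1|\le|q-1|$ to the eigenvalues of $Q$. This proves \eqref{eq:cost}.

For positive definiteness, note that (A2) gives, for $v\in\R^D$,
\[
v^\top\Sigma_{l+1}v\ge(A_l^\top v)^\top\Sigma_l(A_l^\top v)+C'|B_l^\top v|^2 .
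\]
If $B_l$ is invertible, then $\Sigma_{l+1}$ is positive definite. The same is true if $\Sigma_l$ is positive definite, because $2B_l-A_l=\I$ prevents $A_l^\top v$ and $B_l^\top v$ from both vanishing when $v\ne0$. One invertible $B_l$ therefore suffices. Finally, $\Lambda\tau<2$ implies $\|B_l-\I\|<1$ for every $l$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onestep}]
Apply Lemma~\ref{lem:coupling} with $L=1$ and with $\gamma=\sigma(\mu_{1/2})$ or $\gamma=\sigma(z)$. In both cases $|g-\gamma|\le C\eps h$, so
\[
\E|x(h)-\mu_1-\gamma\,\omega(h)|^2\le Ch^2(\eps^4+h^4+\eps^2h).
\]
The first choice gives the first estimate. The second choice, together with $|\mu_1-z-hf(z)|=h|f(\mu_{1/2})-f(z)|\le Ch^2$, gives the second.
\end{proof}

\end{document}
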